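\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{QUANTUM MEMORY, SUFFICIENCY\\ AND VON NEUMANN ALGEBRAS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a system with an arbitrary finite dimensional convex state space be joined to quantum memories of all finite dimensions. We determine all Bregman divergences on the interior joint states that do not increase when one operates on the memory and, depending on the outcome, prepares a new state. They are exactly the non-negative multiples of Araki's relative entropy in a representation of the state space by normal states of a von Neumann algebra. The algebra is constructed from the divergence, and for a nonzero divergence the representation is unique up to sufficiency. As a consequence, a bipartite correlation is quantum, in the commuting operator sense, if and only if the measurements of one party can be realized as sharp measurements that do not increase such a nonzero divergence. Sharpness is automatic for synchronous correlations and cannot be omitted in general.
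\end{abstract}

\section{INTRODUCTION}

In statistics the regret of a proper scoring rule is a Bregman divergence. On an alphabet with at least three letters, invariance under sufficient transformations leaves only the multiples of information divergence \cite{Jiao}. Harremo\"es \cite{H15,H17} extended this to density matrices and used it to compare statistics, coding, thermodynamics and finance. His paper \cite{H15} ends with the question of what to do on other convex sets. There it is unclear which transformations to allow, because no tensor product is given.

In quantum theory relative entropy has many axiomatic characterizations, from that of Petz \cite{Petz92} to the recent ones of Gour \cite{Gour} and Longo \cite{Longo}. In these results the operator algebra is given and the divergence is derived. Harremo\"es conjectured that a well behaved Bregman divergence should also account for the Hilbert space formalism itself \cite{H20}. His results in this direction concern convex bodies of rank two and require monotonicity under all affine maps \cite{H18}.

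In the study of Bell experiments one would like a principle that admits the quantum correlations and no others. Information causality \cite{IC} gives Tsirelson's bound, and it follows from the existence of an entropy with a data processing inequality \cite{AS,Barnum,DLR}. It excludes points of every finite level of the NPA hierarchy \cite{CP}, but Pompili and Weilenmann have shown that it does not single out the quantum set \cite{PW}. Al-Safi and Short \cite{AS} asked whether the existence of the entropy is itself a defining feature of quantum theory.

We approach these questions with one extra assumption: the unknown system can be placed next to an ordinary quantum memory. Only separable joint states are needed, and no symmetry, spectral decomposition or internal dynamics of the system is required. First we prove that a Bregman divergence that is monotone under operations on the memory, with conditional resets, is relative entropy on a von Neumann algebra. This also determines the possible tensor products. Then we prove that sharp measurements that do not increase such a nonzero divergence give exactly the commuting operator correlations. Since the memory is assumed to be quantum, the results describe what can coexist with quantum theory. They do not derive quantum theory from classical assumptions.

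The longer proofs are collected in the appendix.

\section{STATE SPACE}

A \emph{state space} $\cS$ is a finite dimensional compact convex set. We regard it as the base $\{\tr=1\}$ of a cone $C$ that spans a real vector space $V$. Let $V_d$ be the tensor product of $V$ with the Hermitian $d\times d$ matrices. The second factor is called the \emph{memory}. For $\omega=\sum v_i\otimes X_i$ we put
\[
W^*\omega W=\sum v_i\otimes W^*X_iW,\qquad \omega_R=\sum\tr(v_i)X_i,\qquad \tr\omega=\Tr\omega_R .
\]

\begin{defn}
A \emph{tensor product} is a sequence of closed convex cones $C_d\subseteq V_d$ with $C_1=C$ and $W^*C_nW\subseteq C_d$ for all complex $n\times d$ matrices $W$. The set of \emph{joint states} is $\cS_d=\{\omega\in C_d:\tr\omega=1\}$.
\end{defn}

The smallest tensor product consists of the \emph{separable} elements $\sum v_i\otimes X_i$ with $v_i\in C$ and $X_i\ge0$. The largest, $C_d^{\max}$, consists of all $\omega$ with $y^*\omega y\in C$ for every $y\in\mathbb C^d$. Every tensor product is closed under the block diagonal sum $\omega\oplus\omega'$.

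We fix a tensor product and a point $\sigma$ in the relative interior of $\cS$, and we write $\sigma_d=\sigma\otimes1_d$. An element $\omega$ is interior to $C_d$ exactly when $\omega-\varepsilon\sigma_d\in C_d$ for some $\varepsilon>0$. A probability vector $p$ is identified with the joint state $\sigma\otimes\diag p$.

\begin{defn}
A \emph{representation} in a von Neumann algebra $\cM$ is a linear map $\Phi$ from $V$ to the Hermitian normal functionals on $\cM$ such that, for every $d$, the map defined by
\[
\Phi_d(v\otimes X)(x\otimes Y)=\Phi(v)(x)\Tr(XY)
\]
sends $\cS_d$ into the normal states of $\cM\otimes M_d$.
\end{defn}

For the smallest tensor product this is simply an affine map from $\cS$ to the normal states. It need not be injective or surjective.

\section{OPTIMIZATION}

The best mean payoff that can be obtained from a joint state is a convex function of that state. Where this function is differentiable, the loss caused by optimizing for the wrong state is its Bregman divergence \cite{H15}.

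\begin{defn}
For each $d$ let $F_d$ be a differentiable convex function on the interior of $\cS_d$. The associated \emph{regret} is
\[
D_F(\omega,\omega')=F_d(\omega)-F_d(\omega')-\langle\omega-\omega',\nabla F_d(\omega')\rangle ,
\]
defined for interior $\omega,\omega'\in\cS_d$.
\end{defn}

We write $D(\cdot\Vert\cdot)$ for Araki's relative entropy \cite{Araki}. Suppose that the state $\varphi$ is given by a cyclic and separating vector $\xi$ and that $\psi$ is a faithful normal state. The relative modular operator $\Delta_{\psi,\varphi}$ is the operator of the closure of the quadratic form $x\xi\mapsto\psi(xx^*)$, and
\[
D(\varphi\Vert\psi)=-\langle\xi,\ln\Delta_{\psi,\varphi}\,\xi\rangle .
\]
For probability vectors and density matrices this is the usual information divergence. A \emph{channel} is the predual of a normal unital completely positive map. We use the following facts about normal states \cite{OP}.

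\begin{itemize}
\item $D$ is jointly convex and lower semicontinuous, and it does not increase under channels.
\item Donald's identity holds: for a mixture $\bar\psi=\sum t_i\psi_i$,
\[
\sum t_iD(\psi_i\Vert\varphi)=\sum t_iD(\psi_i\Vert\bar\psi)+D(\bar\psi\Vert\varphi).
\]
\item Suppose that $D(\sum q_b\psi_b\Vert\sum q'_b\psi_b)=D(q\Vert q')$ for all strictly positive probability vectors $q,q'$. Then the algebra contains positive operators $P_b$ with $\sum P_b=1$ and $\psi_{b'}(P_b)=\delta_{bb'}$. This is Petz's sufficiency theorem \cite{Petz88} for the channel $q\mapsto\sum q_b\psi_b$.
\end{itemize}

\begin{prop}\label{prop:regret}
For every representation, $D(\Phi_d\omega\Vert\Phi_d\omega')$ is a regret.
\end{prop}

\section{SUFFICIENCY}

We allow only transformations that require no access to the inner workings of the system. An instrument is applied to the memory. Depending on its outcome one either continues, or discards everything and prepares a new state.

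\begin{defn}
A \emph{memory operation} is a map $\Gamma:\cS_d\to\cS_n$ of the form
\begin{equation}\label{eq:op}
\Gamma(\omega)=(\id\otimes\Lambda)(\omega)+\sum_i\Tr(E_i\omega_R)\,\tau_i ,
\end{equation}
where $\Lambda:M_d\to M_n$ is completely positive, $E_i\ge0$, $\Lambda^*(1)+\sum E_i=1$ and $\tau_i\in\cS_n$. A regret is \emph{monotone} if
\[
D_F(\Gamma\omega,\Gamma\omega')\le D_F(\omega,\omega')
\]
for all memory operations, whenever the four states are interior.
\end{defn}

A monotone regret satisfies \emph{sufficiency}: it is unchanged by a memory operation whose effect on the pair can be undone by another one. Our main result is the following.

\begin{thm}\label{thm:main}
Let $\cS$ be any state space with any tensor product. A regret is monotone if and only if there are a constant $c\ge0$ and a representation $\Phi$ in a von Neumann algebra such that
\begin{equation}\label{eq:main}
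D_F(\omega,\omega')=c\cdot D(\Phi_d\omega\Vert\Phi_d\omega')
\end{equation}
for all $d$ and all interior $\omega,\omega'\in\cS_d$.
\end{thm}

\begin{thm}\label{thm:unique}
Suppose that $(c,\Phi)$ and $(\tilde c,\tilde\Phi)$ satisfy \eqref{eq:main} for the same nonzero regret. Then $c=\tilde c$, and there are channels $\Psi,\tilde\Psi$ with $\tilde\Phi=\Psi\circ\Phi$ and $\Phi=\tilde\Psi\circ\tilde\Phi$.
\end{thm}

Monotonicity cannot be weakened to sufficiency. For a qubit with a memory, $D(\omega\Vert\omega')-D(\omega_R\Vert\omega'_R)$ is the regret of minus the conditional entropy. It satisfies sufficiency because both terms do. It is nonzero but vanishes on probability vectors, so it is not of the form \eqref{eq:main}.

The two theorems answer the question of \cite{H15} about tensor products when one factor is quantum.

\begin{cor}\label{cor:tensor}
Let a nonzero monotone regret on the separable states be represented by $\Phi$. It extends to a monotone regret for a tensor product $(C_d)$ if and only if
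\[
C_d\subseteq\{\omega\in C_d^{\max}:\Phi_d\omega\ge0\}\quad\text{for all }d .
\]
The cones on the right form a tensor product, and the extension is unique.
\end{cor}

\begin{proof}
The cones on the right are closed, convex and stable under $\omega\mapsto W^*\omega W$, and the first of them is $C$. If the inclusion holds, then \eqref{eq:main} defines an extension. Conversely, any extension has a representation $\tilde\Phi$. By Theorem \ref{thm:unique}, applied to the separable states, $\Phi$ and $\tilde\Phi$ are converted into each other by channels. Hence $\Phi_d$ and $\tilde\Phi_d$ are positive on the same elements and give the same relative entropies.
\end{proof}

For density matrices with the usual relative entropy, the largest tensor product in the corollary is the usual one. Thus the regret on the separable states already determines the entangled states.

The proof of Theorem \ref{thm:main} has a statistical part and a thermodynamic part. They are presented under these headings below.

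\section{APPLICATIONS}

\subsection{Statistics}

Let $D_F$ be monotone. We first identify the constant $c$ and describe the effect of a classical label in the memory. The first assertion of the lemma is a version of the theorem of Jiao et al.\ \cite{Jiao}.

\begin{lem}\label{lem:sum}
There is a constant $c\ge0$ with $D_F(p,q)=c\,D(p\Vert q)$ for strictly positive probability vectors, and $c=0$ only if $D_F=0$. Extend $F_d$ to the interior of $C_d$ by $F_d(t\omega)=tF_d(\omega)+ct\ln t$ for $\omega\in\cS_d$. The Bregman divergence of the extension satisfies
\begin{equation}\label{eq:sum}
D_F(\omega_1\oplus\omega_2,\omega_1'\oplus\omega_2')=D_F(\omega_1,\omega_1')+D_F(\omega_2,\omega_2').
\end{equation}
\end{lem}

For the construction of $\Phi$ we assume $c>0$ and rescale so that $c=1$. For states $\omega,\omega'$ the extension is given by
\[
D_F(t\omega,t'\omega')=tD_F(\omega,\omega')+t\ln(t/t')-t+t'.
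\]
So it is non-negative, homogeneous, and monotone under channels on the memory. Changing $F_d$ by an affine function, we may take $F_d(\omega)=D_F(\omega,\sigma_d)$.

\begin{defn}
The \emph{matrix score} of an interior $\omega\in C_d$ is the Hermitian $d\times d$ matrix $L(\omega)$ determined by $\Tr(YL(\omega))=\langle\sigma\otimes Y,\nabla F_d(\omega)\rangle$.
\end{defn}

Euler's relation reads $\langle\omega,\nabla F_d(\omega)\rangle=F_d(\omega)-d+\tr\omega$. Hence for $Y>0$
\begin{equation}\label{eq:score}
D_F(\sigma\otimes Y,\omega)=F_d(\sigma\otimes Y)-d+\tr\omega-\Tr(YL(\omega)).
\end{equation}
Thus $L(\omega)$ is the observable on the memory that scores the prediction $\omega$ when the system is in the state $\sigma$.

\begin{lem}\label{lem:score}
For interior elements, unitaries $U$, isometries $W$ and $t>0$,
\begin{gather}
L(U^*\omega U)=U^*L(\omega)U,\qquad L(\omega\oplus\omega')=L(\omega)\oplus L(\omega'),\label{eq:L1}\\
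L(\sigma_d)=0,\qquad L(t\omega)=L(\omega)+\ln t,\label{eq:L2}\\
L(W^*\omega W)\ge W^*L(\omega)W.\label{eq:L3}
\end{gather}
\end{lem}

\begin{proof}
By sufficiency $F_d$ is unitarily invariant, which gives the first identity. It follows that $L(\omega\oplus\omega')$ commutes with $1\oplus(-1)$, and its diagonal blocks are found from \eqref{eq:sum}. We have $\nabla F_d(\sigma_d)=0$ and $\nabla F_d(t\omega)=\nabla F_d(\omega)+\ln t\cdot\tr$, which gives \eqref{eq:L2}.

The pinching $\omega\mapsto\omega_{11}\oplus\omega_{22}$ fixes $\sigma\otimes(Y_1\oplus Y_2)$. Monotonicity and \eqref{eq:score} therefore give
\[
\Tr(Y_1L(\omega_{11}))+\Tr(Y_2L(\omega_{22}))\ge\Tr((Y_1\oplus Y_2)L(\omega))
\]
for all $Y_1,Y_2>0$. Letting $Y_2\to0$ proves \eqref{eq:L3}.
\end{proof}

For a linear map $\beta$ on $V$ we write $\beta(\omega)$ for $(\beta\otimes\id)(\omega)$. A vector $\eta\in\cH$ is also read as the map $y\mapsto\eta\otimes y$, and operators on $\cH$ act on the first factor of $\cH\otimes\mathbb C^d$.

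\begin{lem}\label{lem:model}
There are a Hilbert space $\cH$, a unit vector $\eta$, an operator $0\le T\le1$ and a linear map $\beta$ from $V$ to the bounded self-adjoint operators, with $\beta(\sigma)=1$ and $\beta(C_d)\ge0$ for all $d$, such that
\begin{equation}\label{eq:model}
L(\sigma_d+X)=\eta^*\beta(X)\bigl(1+T\beta(X)\bigr)^{-1}\eta
\end{equation}
whenever $\sigma_d+X$ is interior.
\end{lem}

This lemma is a variant of the noncommutative L\"owner theorems of P\'alfia \cite{Palfia} and of Pascoe and Tully-Doyle \cite{PTD}. Our proof follows P\'alfia's use of the separation method of Effros and Winkler \cite{EW}. The lemma provides a Hilbert space, but no relative entropy. The essential new step is the next one.

\subsection{Statistical mechanics}

Thermal equilibrium on an operator algebra is expressed by the KMS condition, which says that the dynamics is the modular group of the state. We show that $\sigma$ is an equilibrium state in this sense. The fact that $L$ comes from a gradient gives a trace identity on the algebra generated by $T$ and $\beta(V)$. The scaling law \eqref{eq:L2} then splits off a subalgebra on which the trace identity becomes the KMS condition. This pattern is familiar from Takesaki's duality for crossed products \cite{Takesaki}, but the argument in the appendix is direct.

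\begin{lem}\label{lem:modular}
There are a von Neumann algebra $\cM$ on a Hilbert space $\cK$, a cyclic and separating unit vector $\eta$ with modular operator $\Delta$, and a linear map $\beta$ from $V$ to the self-adjoint part of $\cM$, with $\beta(\sigma)=1$ and $\beta(C_d)\ge0$ for all $d$, such that for interior $\omega$
\begin{equation}\label{eq:log}
L(\omega)=\eta^*\ln(\Delta_\omega)\,\eta .
\end{equation}
Here $\Delta_\omega$ is the operator of the closed form $u\mapsto\Vert\beta(\omega)^{1/2}\Delta^{1/2}u\Vert^2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Phi$ be a representation and let $\Gamma$ be as in \eqref{eq:op}. Then $\Phi_n\circ\Gamma$ is $\Phi_d$ followed by the channel
\[
\psi\mapsto(\id\otimes\Lambda)\psi+\sum\psi(1\otimes E_i)\,\Phi_n\tau_i .
\]
Hence a regret of the form \eqref{eq:main} is monotone.

Conversely, let $D_F$ be monotone. If $c=0$, take $\cM=\mathbb C$ and $\Phi=\tr$. Otherwise assume $c=1$ and apply Lemma \ref{lem:modular}. With $J$ the modular conjugation, define
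\begin{equation}\label{eq:Phi}
\Phi(v)(x)=\langle\eta,J\beta(v)Jx\eta\rangle=\langle\Delta^{1/2}\beta(v)\eta,x\eta\rangle .
\end{equation}

Let $\cM\otimes M_d$ act on $\cK\otimes M_d$, where $M_d$ has the Hilbert--Schmidt inner product. The vector $\hat\eta=\eta\otimes1_d$ is cyclic and separating, with modular operator $\Delta\otimes1$ and conjugation $J_d(u\otimes Y)=Ju\otimes Y^*$. We have $\Phi_d(\omega)(x)=\langle\hat\eta,J_d\beta(\omega)J_d\,x\hat\eta\rangle$, and $J_d\beta(\omega)J_d$ lies in the commutant. So for $\omega\in C_d$
\begin{equation}\label{eq:form}
\Phi_d(\omega)(xx^*)=\Vert\beta(\omega)^{1/2}J_dx^*\hat\eta\Vert^2=\Vert\beta(\omega)^{1/2}\Delta^{1/2}x\hat\eta\Vert^2 .
\end{equation}
In particular $\Phi_d\omega\ge0$.

For $d=1$, Jensen's inequality in \eqref{eq:log} gives $L(\omega)\le\ln\Phi(\omega)(1)$, and \eqref{eq:score} gives $L(\omega)\le\tr\omega-1$. Both are equalities at $\sigma$, where $L$ is differentiable by \eqref{eq:model}. Comparing derivatives gives $\Phi(v)(1)=\tr v$. Hence $\Phi$ is a representation.

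Let $\omega$ be an interior state and $Y>0$ a density matrix. The state $\Phi_d(\sigma\otimes Y)$ is given by the vector $\eta\otimes Y^{1/2}$. Let $R_Y$ be right multiplication by $Y$, which commutes with $\Delta_\omega$. By \eqref{eq:form} the relative modular operator of $\Phi_d\omega$ and this state is $\Delta_\omega R_Y^{-1}$. Therefore
\begin{equation}\label{eq:araki}
D\bigl(\Phi_d(\sigma\otimes Y)\Vert\Phi_d\omega\bigr)=\Tr(Y\ln Y)-\Tr\bigl(Y\,\eta^*\ln(\Delta_\omega)\eta\bigr).
\end{equation}
For $Y=1_d/d$ the right side is $-\frac1d\Tr L(d\omega)$. By \eqref{eq:score} this equals $\frac1dD_F(\sigma_d,d\omega)=D_F(\omega_0,\omega)$, where $\omega_0=\sigma_d/d$.

By Proposition \ref{prop:regret} both sides of \eqref{eq:main} are Bregman divergences, and they agree when the first argument is $\omega_0$. Let $G$ be the difference of their generators, with $G(\omega_0)=0$. Then $g(t)=G(\omega_0+t(\omega-\omega_0))$ satisfies $g(t)=tg'(t)$, so $G(\omega)=g(1)=g'(0)$. Thus $G$ is affine, and \eqref{eq:main} holds for all pairs.
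\end{proof}

This has a bearing on the mixing paradox discussed in \cite{H15}. If the regret of extractable energy is monotone and nonzero, then the differences between states that have no energetic value are exactly those in the kernel of the linear map $\Phi$. All other differences are valued as differences between quantum states. Which kernel belongs to a given gas remains an empirical question.

\subsection{Information theory}

Theorem \ref{thm:main} can be stated for entropies, and then no regularity has to be assumed. For a function $H$ on the interior joint states, the Holevo quantity of an ensemble is
\[
\chi=H\Bigl(\sum t_i\omega_i\Bigr)-\sum t_iH(\omega_i).
\]

\begin{cor}\label{cor:entropy}
Let $H$ be a real function on the interiors of all $\cS_d$. Assume that $H(\sigma\otimes\diag p)=H(\sigma)-\sum p_i\ln p_i$, and that $\chi$ does not increase under memory operations that map interior states to interior states. Then $-H$ generates a monotone regret with $c=1$. Hence there is a representation such that on each $\cS_d$ the function $H(\omega)+D(\Phi_d\omega\Vert\Phi_d(\sigma_d/d))$ is affine.
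\end{cor}

\begin{proof}
Constant operations show that $\chi\ge0$, so $H$ is concave. For small $t$ the states $\omega\pm tX$ can be prepared, by an operation independent of $t$, from the probability vectors $(\frac12\pm kt,\frac12\mp kt)$ for a suitable $k$. The Holevo quantity of this pair with equal weights is therefore $O(t^2)$. So $H$ has two-sided directional derivatives, and being concave it is differentiable. Monotonicity of $\chi$ says that $H\circ\Gamma-H$ is convex. Its Bregman divergence, $D_{-H}(\omega,\omega')-D_{-H}(\Gamma\omega,\Gamma\omega')$, is thus non-negative.
\end{proof}

The two entropy axioms of Al-Safi and Short \cite{AS} imply these hypotheses in any theory that contains the memory operations and assigns the usual entropy $\sum t_i(H(\omega_i)-\ln t_i)$ to a classically labelled mixture.

Theorem \ref{thm:unique} also applies to ordinary quantum channels. If two channels with a common input give the same output relative entropies for all pairs of states with a reference system, then each is a post-processing of the other.

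\subsection{Bell correlations}

A \emph{measurement} $m=(e_b)$ is a finite family of linear functionals that are non-negative on $C$ and have sum $\tr$.

\begin{defn}
Let $D_F$ be a nonzero monotone regret with constant $c$. A measurement is \emph{admissible} if
\[
c\cdot D(m(s_1)\Vert m(s_2))\le D_F(s_1,s_2)
\]
for all interior $s_1,s_2\in\cS$. It is \emph{sharp for} $s\in\cS$ if there are $\tau_b\in C$ with $e_{b'}(\tau_b)=0$ for $b'\ne b$ and $\sum\tau_b-s\in C$.
\end{defn}

Admissibility says that the regret does not increase when the outcome is written into the memory and the system is reset. In the setting of Corollary \ref{cor:entropy} it is Holevo's bound. Sharpness says that $s$ is a component of some mixture of states with certain outcomes. A projective quantum measurement is sharp for every state. Other notions of sharpness have been used to constrain correlations in \cite{CY,Cabello}.

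Consider two parties with finitely many inputs $x,y$ and outputs $a,b$. A \emph{realization} of a correlation $p$ on a state space $\cS$ consists of measurements $m_y=(e_{b|y})$, a state $s$, and elements $s_{a|x}\in C$ such that
\[
p(a,b|x,y)=e_{b|y}(s_{a|x}),\qquad\sum_as_{a|x}=s\quad\text{for all }x .
\]
Here $\cS$ is Bob's state space, and all that is asked of Alice is that she cannot signal. The realization is \emph{sharp} if every $m_y$ is sharp for $s$.

Sharpness alone excludes nothing. Every no-signalling correlation has a realization on a product of simplices, one for each $y$. It is sharp, as one sees by letting $\tau_b$ be the sum of the vertices on which $m_y$ has the outcome $b$.

We call $p$ \emph{quantum} if $p(a,b|x,y)=\langle\xi,A_{a|x}B_{b|y}\xi\rangle$ for a unit vector $\xi$ and positive operator valued measurements on a Hilbert space, where each $A_{a|x}$ commutes with each $B_{b|y}$. The measurements may always be chosen projective \cite{Fritz}.

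\begin{thm}\label{thm:bell}
A bipartite correlation is quantum if and only if it has a sharp realization whose measurements are all admissible for one nonzero monotone regret.
\end{thm}

Barnum et al.\ \cite{BBBEW} obtained quantum correlations from no-signalling by assuming that the local systems and measurements are quantum. In Theorem \ref{thm:bell} the operators that describe Bob's system and measurements are derived from the regret. The quantum set is strictly larger than the closure of the finite dimensional correlations \cite{MIP}, so the proof also shows that matrix algebras are not enough in Theorem \ref{thm:main}.

A correlation is \emph{synchronous} if the parties have the same inputs and outputs, and equal inputs always give equal outputs.

\begin{cor}
A synchronous correlation is quantum if and only if it has a realization whose measurements are all admissible for one nonzero monotone regret.
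\end{cor}

\begin{proof}
Every realization is sharp, with $\tau_b=s_{b|y}$ for the measurement $m_y$.
\end{proof}

\begin{example}
Sharpness cannot be deleted from Theorem \ref{thm:bell}. Let $\cS$ consist of the probability vectors $(q_1,q_2,q_3)$ with $q_3\le1/4$, represented in the obvious way in $\mathbb C^3$. Bob has two measurements with outcomes $0,1$, given by $e_{1|1}(q)=q_1$ and $e_{1|2}(q)=\frac12\tr q-q_3$. The first is clearly admissible. The second is admissible because
\[
\frac1{1/4-u^2}\le\frac1{u(1-u)}\qquad\text{for }0<u\le1/4 .
\]
Integrating twice shows that it gives less divergence than observing whether the third letter occurs. Put
\[
s_{1|1}=\tfrac17(3,0,0),\quad s_{0|1}=\tfrac17(0,3,1),\quad s_{1|2}=\tfrac17(3,0,1),\quad s_{0|2}=\tfrac17(0,3,0).
\]
Then $p(0,1|x,1)=0$ for both $x$. In a projective quantum model the projection $Z=A_{1|1}\wedge A_{1|2}$ would therefore fix $B_{1|1}\xi$. This gives the contradiction
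\[
\tfrac37=\langle B_{1|1}\rangle\le\langle Z\rangle\le\langle A_{1|2}B_{1|2}\rangle+\langle A_{1|1}B_{0|2}\rangle=\tfrac17+\tfrac3{14}.
\]
\end{example}

\section{CONCLUSION}

A convex optimization problem gives a Bregman divergence on any state space. If the divergence stays monotone in the presence of a quantum memory, then it is relative entropy on a von Neumann algebra. A nonzero divergence determines the representation up to sufficiency, and it determines the largest possible tensor product with the memory. For sharp measurements that do not increase it, the possible bipartite correlations are precisely the commuting operator correlations.

Two questions remain open. We do not know whether copies of the system itself can take the place of the quantum memory. We also do not know whether sharpness becomes unnecessary when both parties, and their joint system, are required to carry a monotone regret.

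\newpage
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:regret}}

Suppose that $\psi_t=\psi_0+t\delta$ is a normal state for $|t|\le t_0$. These states are the images of the probability vectors $(\frac12+\frac t{2t_0},\frac12-\frac t{2t_0})$ under one channel. Hence $D(\psi_t\Vert\psi_{t'})$ is finite for $|t|,|t'|<t_0$, and both $D(\psi_t\Vert\psi_0)$ and $D(\psi_0\Vert\psi_t)$ are $O(t^2)$.

If $\gamma(t)=D(\psi_t\Vert\varphi)$ is finite at $0$, then Donald's identity gives $\gamma(t)+\gamma(-t)-2\gamma(0)=O(t^2)$. Since $\gamma$ is convex, we conclude that
\begin{equation}\label{eq:diff}
t\mapsto D(\psi_t\Vert\varphi)\ \text{ is differentiable at }0 .
\end{equation}

Fix an interior state $\omega_0$ and put $F_d(\omega)=D(\Phi_d\omega\Vert\Phi_d\omega_0)$. This function is finite and convex on the interior of $\cS_d$. By \eqref{eq:diff} it has two-sided directional derivatives, so it is differentiable. For $\omega_t=(1-t)\omega'+t\omega$, Donald's identity reads
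\begin{multline*}
(1-t)F_d(\omega')+tF_d(\omega)-F_d(\omega_t)\\
=(1-t)D(\Phi_d\omega'\Vert\Phi_d\omega_t)+tD(\Phi_d\omega\Vert\Phi_d\omega_t).
\end{multline*}
The first divergence on the right is $O(t^2)$. The second is finite and convex in $t$ near $0$, hence continuous there. Dividing by $t$ and letting $t\downarrow0$ gives $D_F(\omega,\omega')=D(\Phi_d\omega\Vert\Phi_d\omega')$.

\subsection*{Proof of Lemma \ref{lem:sum}}

\emph{Probability vectors.} Every Markov kernel is implemented by a memory operation. On $n\ge3$ letters let $f(p)$ be the regret from $p$ to the uniform distribution. It generates $D_F$ on probability vectors, and it is symmetric by sufficiency. For $p=(x,y,p_3,\dots,p_n)$ and $q=(y,x,p_3,\dots,p_n)$ we have
\[
D_F(p,q)+D_F(q,p)=2(x-y)(\partial_1-\partial_2)f(p).
\]
Merging the last $n-2$ letters is sufficient for this pair. Hence $(\partial_i-\partial_j)f(p)=\gamma(p_i,p_j)$ for a continuous function $\gamma$ that does not depend on $n$.

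Splitting each of the first two letters into $k$ equal parts is also sufficient. It turns the right side into $2(x-y)\gamma(x/k,y/k)$. So $\gamma$ is invariant under rational scalings, and by continuity it depends only on $x/y$. On four letters $\gamma(x,y)+\gamma(y,z)=\gamma(x,z)$. Therefore $\gamma(x,y)=c\ln(x/y)$ and $D_F(p,q)=cD(p\Vert q)$, with $c\ge0$. The case of two letters follows by splitting a letter.

Any two interior joint states lie inside a segment of $\cS_d$, so they can be prepared from two strictly positive probability vectors. Hence $c=0$ implies $D_F=0$.

\emph{Direct sums.} Let $\tau_1\in\cS_d$ and $\tau_2\in\cS_n$ be interior. The families $p_1\tau_1\oplus p_2\tau_2$ and $(p_1,p_2)$, where $p_1+p_2=1$, are converted into each other by memory operations. Therefore
\begin{equation}\label{eq:blocks}
F_{d+n}(p_1\tau_1\oplus p_2\tau_2)=\sum_{i=1}^2\bigl(cp_i\ln p_i+p_if_i(\tau_1,\tau_2)\bigr)
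\end{equation}
for some functions $f_1,f_2$. Solving for them from two values of $p_1$ shows that they are differentiable.

Fix $\tau_2$. On the interior of $C_d$ the function
\[
g(\omega)=f_2\Bigl(\frac\omega{\tr\omega},\tau_2\Bigr)=\lim_{\varepsilon\downarrow0}F_{d+n}\bigl(\varepsilon\omega\oplus(1-\varepsilon\tr\omega)\tau_2\bigr)
\]
is convex and constant on rays. Thus $2g(\omega)\le g(\omega')+g(2\omega-\varepsilon\omega')$, and $\varepsilon\to0$ gives $g(\omega)\le g(\omega')$. So $g$ is constant. Hence $f_2$ depends only on $\tau_2$, and in the same way $f_1$ depends only on $\tau_1$.

The regret between $p_1\tau\oplus p_2\tau_2$ and $p_1\tau'\oplus p_2\tau_2$ is now $p_1D_{f_1}(\tau,\tau')$. With $\omega_0=\sigma_d/d$, the maps $\tau\mapsto p_1\tau\oplus p_2\tau_2\mapsto p_1\tau+p_2\omega_0$ are given by memory operations. So
\[
D_F(p_1\tau+p_2\omega_0,\,p_1\tau'+p_2\omega_0)\le p_1D_{f_1}(\tau,\tau')\le D_F(\tau,\tau').
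\]
Letting $p_1\to1$ shows that $f_1-F_d$ is affine, and likewise $f_2-F_n$ is affine. After the extension to the cones, \eqref{eq:blocks} holds for all $p_1,p_2>0$. It says that $F_{d+n}(\omega_1\oplus\omega_2)-F_d(\omega_1)-F_n(\omega_2)$ is linear, which proves \eqref{eq:sum}.

\subsection*{Proof of Lemma \ref{lem:model}}

Call $(\cH,\eta,T,\beta)$ a \emph{model} if it has the properties in the lemma other than \eqref{eq:model}. Let $\omega=\sigma_d+X$ satisfy $\omega-\varepsilon\sigma_d\in C_d$ with $0<\varepsilon\le1$, and write $T=KK^*$. Then
\[
1+K^*\beta(X)K=1-K^*K+K^*\beta(\omega)K\ge\varepsilon .
\]
Hence $1+T\beta(X)$ has the inverse $1-K(1+K^*\beta(X)K)^{-1}K^*\beta(X)$. Completing the square gives, for every vector $\zeta$,
\begin{equation}\label{eq:min}
\bigl\langle\zeta,\beta(X)(1+T\beta(X))^{-1}\zeta\bigr\rangle=\min_z\ \Vert z\Vert^2+\langle\zeta+Kz,\beta(X)(\zeta+Kz)\rangle .
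\end{equation}

If $k\sigma\pm v\in C$, then $\Vert\beta(v)\Vert\le k$. So $\beta(X)$ and $(1+T\beta(X))^{-1}$ have bounds that do not depend on the model. An ultraproduct of models is therefore a model, and the right side of \eqref{eq:model} passes to the limit. Taking the ultraproduct over finite families, it is enough to find a model that reproduces the numbers $\langle y_j,L(\omega_j)y_j\rangle$ for finitely many given pairs $(\omega_j,y_j)$.

Include the pair $(\omega_0,y_0)=(\sigma,1)$ in the family. Put $\hat\omega=\bigoplus\omega_j\in C_m$ and $\xi=\bigoplus y_j$. For an $m\times m$ matrix $Q>0$ and an interior $\rho\in C_m$ define
\[
\theta(Q,\rho)=\sup\{\langle W\xi,L(\omega)W\xi\rangle: W^*W=Q,\ W^*\omega W=\rho\},
\]
where $\omega$ is interior in some $C_n$ and $W$ is an $n\times m$ matrix. By polar decomposition and \eqref{eq:L3} the supremum is attained at $W=Q^{1/2}$, so it is finite. The function $\theta$ is positively homogeneous, and it is superadditive by \eqref{eq:L1}. Hence it is concave and has a linear majorant that touches it at $(1,\hat\omega)$.

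Write this majorant as $\ell_1(Q)+\ell_2(\rho-\sigma\otimes Q)$. Let $\cR$ be the space of row vectors of length $m$, and identify the $n\times m$ matrices with $\cR\otimes\mathbb C^n$. Define Hermitian operators on $\cR$ by $\langle r,Pr\rangle=\ell_1(r^*r)$ and $\langle r,B(v)r\rangle=\ell_2(v\otimes r^*r)$. Then
\begin{equation}\label{eq:support}
\langle W\xi,L(\omega)W\xi\rangle\le\bigl\langle W,\bigl(P+B(\omega-\sigma_n)\bigr)W\bigr\rangle
\end{equation}
for injective $W$, with equality at $(W,\omega)=(1,\hat\omega)$. Applying this to $\binom W1$ and $\omega\oplus\hat\omega$ shows that it holds for all $W$.

Let $W_j$ be the projection onto the $j$th block, so that $W_j\xi=y_j$. The inequalities \eqref{eq:support} for the pairs $(W_j,\omega_j)$ add up to the equality at $(1,\hat\omega)$. Hence each of them is an equality. So $\langle y_j,L(\omega_j)y_j\rangle$ is the minimum of the right side of \eqref{eq:support} for $\omega=\omega_j$ over all $W$ with $W\xi=y_j$. It remains to write this minimum in the form \eqref{eq:min}.

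Replace $\omega$ by $t\omega$ in \eqref{eq:support} and use \eqref{eq:L2}. This has four consequences.
\begin{itemize}
\item Letting $t\to\infty$ gives $B(C_n)\ge0$.
\item Letting $t\to0$ gives $P\ge B(\sigma)$ on $\cR_0=\{r:r\xi=0\}$.
\item Taking $t\omega=\sigma$ gives $P\ge0$. Equality holds for the row $w=W_0$, so $Pw=0$.
\item Taking $W=w$ and $\omega=\sigma$ gives $\ln t\le(t-1)\langle w,B(\sigma)w\rangle$ for all $t$, so $\langle w,B(\sigma)w\rangle=1$.
\end{itemize}
Let $\cH$ be the range of $B(\sigma)$ and put $\eta=B(\sigma)^{1/2}w$. Since $\pm B(v)\le kB(\sigma)$, we can define $\beta(v)$ on $\cH$ by $B(v)=B(\sigma)^{1/2}\beta(v)B(\sigma)^{1/2}$. The formula $KP^{1/2}r=B(\sigma)^{1/2}r$ defines a contraction $K:P^{1/2}\cR_0\to\cH$. With $T=KK^*$ we obtain a model.

The matrices with $W\xi=y$ are those of the form $w\otimes y+R$ with $R\in\cR_0\otimes\mathbb C^n$. With $z=P^{1/2}R$ and $\zeta=\eta\otimes y$, the right side of \eqref{eq:support} becomes the expression minimized in \eqref{eq:min}.

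\subsection*{Proof of Lemma \ref{lem:modular}}

\emph{Step 1: Reduction of the model.} Take a model satisfying \eqref{eq:model}. For $X=x\sigma$ we get $\ln(1+x)=\langle\eta,x(1+xT)^{-1}\eta\rangle$. So $\langle\eta,T^k\eta\rangle=1/(k+1)$, which means that $T$ is uniformly distributed on $[0,1]$ in the state $\psi=\langle\eta,\cdot\,\eta\rangle$. In particular $\eta\perp\ker T$.

By \eqref{eq:min} with $K=T^{1/2}$, compressing $\beta$ to $(\ker T)^\perp$ preserves \eqref{eq:model}. We may therefore assume that $T$ is injective. Let $\cN$ be the von Neumann algebra generated by $T$ and $\beta(V)$. Restricting to $\overline{\cN\eta}$, we may also assume that $\eta$ is cyclic.

For small $X$ we have
\begin{equation}\label{eq:series}
L(\sigma_d+X)=\sum_{k\ge1}(-1)^{k-1}\eta^*\beta(X)\bigl(T\beta(X)\bigr)^{k-1}\eta .
\end{equation}
Identities between such series extend from Hermitian to complex matrices, degree by degree. Call $\beta(v_1)T\beta(v_2)\cdots T\beta(v_k)$, with $k\ge1$, a \emph{word}. Let $E_{i,j}$ denote matrix units. For $X=\sum_{i=1}^kv_i\otimes E_{i-1,i}$ the $(0,k)$ entry of \eqref{eq:series} is $(-1)^{k-1}$ times the value of $\psi$ on this word. Thus $L$ determines $\psi$ on words.

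Since $\beta(\sigma)=1$, the span of the words contains all products
\begin{equation}\label{eq:words}
f_0(T)\beta(v_1)f_1(T)\cdots\beta(v_k)f_k(T)
\end{equation}
in which the $f_j$ are polynomials vanishing at $0$. Because $T$ is injective, bounded pointwise limits taken in one $f_j$ at a time lead to arbitrary bounded Borel functions on $(0,1]$. This has two consequences. The words span a $\sigma$-weakly dense subspace of $\cN$. Moreover, the expectations of all products \eqref{eq:words} are the same in every model of $L$ with injective $T$.

\medskip
\emph{Step 2: The trace identity.} The function $Y\mapsto F_d(\omega+\sigma\otimes Y)$ has the smooth gradient $L(\omega+\sigma\otimes Y)$. Hence
\begin{equation}\label{eq:hess}
\frac{d}{dt}\Big|_{t=0}\Tr\bigl(Y'L(\sigma_d+X+t\,\sigma\otimes Y)\bigr)
\end{equation}
is symmetric in $Y$ and $Y'$. Index a basis by $0,\dots,k$ and $0',\dots,l'$, and substitute
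\[
X=\sum_{i=1}^kv_i\otimes E_{i-1,i}+\sum_{j=1}^lv_j'\otimes E_{(j-1)',j'},\qquad Y=E_{k,0'},\qquad Y'=E_{l',0}.
\]
These matrix units form a single cycle, so only one term of \eqref{eq:series} contributes to \eqref{eq:hess}. It is $(-1)^{k+l}$ times the value of $\psi$ on the word with letters $v_1,\dots,v_k,\sigma,v_1',\dots,v_l'$. Exchanging $Y$ and $Y'$ exchanges the two strings of letters.

For $k,l\ge1$ this gives $\psi(AT^2A')=\psi(A'T^2A)$ for all words $A,A'$. For $k=0$ it gives $\psi(TA')=\psi(A'T)$. By density
\begin{equation}\label{eq:trace}
\psi(xT^2y)=\psi(yT^2x),\qquad\psi(Tx)=\psi(xT)\qquad(x,y\in\cN).
\end{equation}
The second identity extends to bounded Borel functions of $T$.

If $x\eta=0$, then for every $z\in\cN$
\[
\Vert Tx^*z^*\eta\Vert^2=\psi(zxT^2x^*z^*)=\psi(x^*z^*T^2zx)=0 .
\]
So $x=0$, and $\psi$ is faithful. As the distribution of $T$ has no atom at $1$, the operator $1-T$ is injective. Put $h=T(1-T)^{-1}$. It is positive, injective and self-adjoint, and its distribution in the state $\psi$ is $d\mu(r)=(1+r)^{-2}dr$ on $(0,\infty)$.

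\medskip
\emph{Step 3: Scaling.} For $t>0$ put
\[
G_t=(1-T+tT)^{-1}=\frac{1+h}{1+th},\qquad T_t=tTG_t=\frac{th}{1+th},\qquad\eta_t=\sqrt t\,G_t\eta .
\]
Write $\Theta_T(b)=(b-1)(1-T+Tb)^{-1}$, so that $L(\omega)=\eta^*\Theta_T(\beta(\omega))\eta$. Direct calculation gives
\begin{gather*}
1-T+tTb=G_t^{-1}(1-T_t+T_tb),\\
tb-1-(t-1)G_t(1-T+tTb)=tG_t(b-1).
\end{gather*}
Hence $\Theta_T(tb)-\Theta_T(t)=tG_t\Theta_{T_t}(b)G_t$. Since $L(t\omega)-L(t\sigma_d)=L(\omega)$, it follows that $(\cH,\eta_t,T_t,\beta)$ is another model of $L$. By Step 1,
\begin{equation}\label{eq:scale}
\langle\eta_t,\,f_0(th)\beta(v_1)f_1(th)\cdots\beta(v_k)f_k(th)\,\eta_t\rangle
\end{equation}
is independent of $t$ for all bounded Borel functions $f_j$ on $(0,\infty)$.

Let $\alpha_s(x)=h^{is}xh^{-is}$, and let $\cM\subseteq\cN$ be the von Neumann algebra generated by all $\alpha_s(\beta(v))$. A product $x$ of these generators is unchanged when $h$ is replaced by $th$. So \eqref{eq:scale} and \eqref{eq:trace} give
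\[
\psi\bigl(tG_t^2f(th)x\bigr)=\psi(f(h)x).
\]
Define a complex measure by $\int f\,d\mu_x=\psi(f(h)x)$. Insert $f(r)=(1+r)^2r^{-1}g(r)$, where $g$ is continuous with compact support in $(0,\infty)$. The last identity then says that $(1+r)^2r^{-1}d\mu_x(r)$ is invariant under dilations. It is therefore a multiple of $dr/r$, so $\mu_x=\psi(x)\mu$. By linearity and normality
\begin{equation}\label{eq:indep}
\psi(f(h)x)=\psi(x)\int f\,d\mu\qquad(x\in\cM).
\end{equation}

\medskip
\emph{Step 4: The modular operator.} The vector $\eta$ is cyclic and separating for $\cM$ on $\cK=\overline{\cM\eta}$. The group $\alpha_s$ preserves $\cM$ and $\psi$. By Stone's theorem there is a positive injective operator $\Delta$ on $\cK$ with $\Delta^{is}x\eta=\alpha_s(x)\eta$.

By \eqref{eq:trace} and \eqref{eq:indep}, the map $x\eta\otimes f\mapsto xf(h)\eta$ is an isometry from $\cK\otimes L^2(\mu)$ to $\cH$. It intertwines $x\otimes1$ with $x$ for $x\in\cM$, and $\Delta^{is}\otimes r^{is}$ with $h^{is}$. Its range is thus invariant under $\cN$ and contains $\eta$, so it is onto. We may therefore view $\cH$ as a space of $\cK$-valued functions of $r$, on which $T$ acts as
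\begin{equation}\label{eq:fibre}
T(r)=r\Delta(1+r\Delta)^{-1}.
\end{equation}

Let $x\in\cM$, and let $\nu$ be the spectral measure of $\Delta$ in the vector $x\eta$. Apply the first identity in \eqref{eq:trace} to $txG_t$ and its adjoint. This gives
\[
\Vert T_tx^*\eta\Vert^2=\Vert Tx\,tG_t\eta\Vert^2=\int\!\!\int_0^\infty\Bigl(\frac{r\delta}{1+r\delta}\Bigr)^2\frac{t^2}{(1+tr)^2}\,dr\,d\nu(\delta).
\]
Let $t\to\infty$. Monotone convergence and $\int_0^\infty\delta^2(1+r\delta)^{-2}dr=\delta$ give
\[
\Vert x^*\eta\Vert^2=\int\delta\,d\nu(\delta)=\Vert\Delta^{1/2}x\eta\Vert^2 .
\]
So $\cM\eta$ lies in the domain of $\Delta^{1/2}$. Being dense and invariant under $\Delta^{is}$, it is a core for $\Delta^{1/2}$. Hence $\Delta$ is the modular operator of $(\cM,\eta)$.

\medskip
\emph{Step 5: The logarithm.} Let $\omega$ be interior. Then $b=\beta(\omega)$ is bounded and invertible, so the form that defines $\Delta_\omega$ is closed. Let $\zeta=\eta\otimes y\in\cK\otimes\mathbb C^d$ be a unit vector, and note that $\Delta\zeta=\zeta$.

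Put $t=1/r$ and use \eqref{eq:min} with $K=T(r)^{1/2}$. Since $T(r)^{-1}=1+t\Delta^{-1}$, the vectors $\zeta+Kz$ are exactly the vectors $\Delta^{1/2}u$ with $u$ in the domain of $\Delta^{1/2}$, and
\[
\Vert z\Vert^2=\Vert\Delta^{1/2}u-\zeta\Vert^2+t\Vert u-\zeta\Vert^2 .
\]
Therefore
\begin{align*}
\langle\zeta,\Theta_{T(r)}(b)\zeta\rangle
&=1+t+\min_u\Bigl(t\Vert u\Vert^2+\Vert b^{1/2}\Delta^{1/2}u\Vert^2-2(1+t)\operatorname{Re}\langle u,\zeta\rangle\Bigr)\\
&=1+t-(1+t)^2\langle\zeta,(t+\Delta_\omega)^{-1}\zeta\rangle .
\end{align*}
The measure $\mu$ is invariant under $r\mapsto1/r$, so integration gives
\[
\langle y,L(\omega)y\rangle=\int_0^\infty\Bigl(\frac1{1+t}-\langle\zeta,(t+\Delta_\omega)^{-1}\zeta\rangle\Bigr)dt=\langle\zeta,\ln(\Delta_\omega)\zeta\rangle .
\]
The last step uses Tonelli's theorem separately on the parts of the spectrum below and above $1$. The second part is finite because $\zeta$ lies in the form domain of $\Delta_\omega$.

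\subsection*{Proof of Theorem \ref{thm:unique}}

The constant is determined by the regret on probability vectors, so we may take $c=\tilde c=1$. It is enough to compare an arbitrary $\tilde\Phi$ with the representation $\Phi$ constructed above.

All the functionals $\tilde\Phi(v)$ are supported in the support projection $e$ of $\tilde\Phi(\sigma)$. The maps $x\mapsto exe$ and $y\mapsto y+\tilde\Phi(\sigma)(y)(1-e)$ between $\tilde\cM$ and $e\tilde\cM e$ are normal, unital and completely positive, and they preserve these functionals. We may therefore assume that $\tilde\Phi(\sigma)$ is given by a cyclic and separating vector $\tilde\eta\in\tilde\cK$, with modular operator $\tilde\Delta$.

Since $\pm\tilde\Phi(v)\le k\tilde\Phi(\sigma)$, the Radon--Nikodym theorem in the commutant gives a linear map $\tilde\beta$ into $\tilde\cM$ for which \eqref{eq:Phi} holds. It satisfies $\tilde\beta(\sigma)=1$, and $\tilde\beta(C_d)\ge0$ because $\tilde\Phi_d(C_d)\ge0$.

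Put $\tilde L(\omega)=\tilde\eta^*\ln(\tilde\Delta_\omega)\tilde\eta$. Formula \eqref{eq:araki} holds for $\tilde\Phi$ with the same proof. Comparing it with \eqref{eq:score} shows that $\tilde L-L$ is constant on the interior of $\cS_d$. Both functions satisfy \eqref{eq:L2}, so $\tilde L=L$.

By Step 5, the space $\tilde\cK\otimes L^2(\mu)$ with the operator \eqref{eq:fibre} built from $\tilde\Delta$ is a model of $L$. By Step 1, products of the operators $\Delta^{is}\beta(v)\Delta^{-is}$ have the same expectations as the corresponding products of the operators $\tilde\Delta^{is}\tilde\beta(v)\tilde\Delta^{-is}$. Both states are faithful. Hence there is a state preserving isomorphism $\iota$ from $\cM$ onto the algebra $\cM_0\subseteq\tilde\cM$ generated by the latter operators, and it intertwines the modular groups.

By Takesaki's theorem \cite{Takesaki}, a subalgebra invariant under the modular group is the range of a normal conditional expectation $E$, and $E(x)\tilde\eta$ is the projection of $x\tilde\eta$ onto $\overline{\cM_0\tilde\eta}$. The vector $\tilde\Delta^{1/2}\tilde\beta(v)\tilde\eta$ lies in this subspace. Formula \eqref{eq:Phi} now gives
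\[
\Phi(v)=\tilde\Phi(v)\circ\iota,\qquad\tilde\Phi(v)=\Phi(v)\circ\iota^{-1}\circ E .
\]

\subsection*{Proof of Theorem \ref{thm:bell}}

Assume that $p$ has a projective quantum model in which Bob has $k$ outcomes. Let $\cM$ be the von Neumann algebra generated by the $B_{b|y}$. Define normal functionals on $\cM$ by
\[
s(z)=\langle\xi,z\xi\rangle,\qquad s_{a|x}(z)=\langle\xi,A_{a|x}z\xi\rangle,\qquad\tau_{b|y}(z)=k\,s(B_{b|y}zB_{b|y}).
\]
Let $V$ be their real span and let $\cS$ be the set of states in $V$. With the smallest tensor product the inclusion is a representation. By Proposition \ref{prop:regret} and Theorem \ref{thm:main} it defines a monotone regret with $c=1$. The measurements $e_{b|y}(v)=v(B_{b|y})$ are admissible because they are given by channels. They are sharp for $s$ because $\Vert z\xi\Vert^2\le k\sum_b\Vert zB_{b|y}\xi\Vert^2$.

Conversely, consider a sharp realization with admissible measurements. Let $\Phi$ be given by Theorem \ref{thm:main}. Since $c>0$, each $m=m_y$ satisfies
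\begin{equation}\label{eq:adm}
D(m(s_1)\Vert m(s_2))\le D(\Phi s_1\Vert\Phi s_2)
\end{equation}
for interior states. This extends to all states: mix both with $\sigma$, and use joint convexity on the right and lower semicontinuity on the left.

Fix $y$ and take $\tau_b$ as in the definition of sharpness. If $\tau_b=0$, then $e_b$ vanishes on $\sum\tau_{b'}$ and hence on every $s_{a|x}$. For such an outcome we put $P_b=0$ and omit it. For a strictly positive probability vector $q$ on the remaining outcomes put
\[
\rho_q=\sum_bq_b\,\tau_b/\tr\tau_b .
\]
Then $m(\rho_q)=q$. By \eqref{eq:adm} and monotonicity under the channel $q\mapsto\Phi\rho_q$,
\[
D(\Phi\rho_q\Vert\Phi\rho_{q'})=D(q\Vert q').
\]
Petz's theorem gives positive operators $P_b\in\cM$ with sum $1$ such that the measurement $m'(v)=(\Phi(v)(P_b))_b$ also satisfies $m'(\rho_q)=q$. We claim that $m$ and $m'$ agree on every $s_{a|x}$.

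Put $v=s_{a|x}-\tr(s_{a|x})\rho_q$. By sharpness $s_{a|x}$ is dominated by a multiple of $\rho_q$, so $\rho_q+tv$ is a state for small $|t|$. By \eqref{eq:diff} the function
\[
t\mapsto D(\Phi(\rho_q+tv)\Vert\Phi\rho_{q'})
\]
is differentiable at $0$. It dominates both $D(q+t\,m(v)\Vert q')$ and $D(q+t\,m'(v)\Vert q')$, and all three functions agree at $0$. Their derivatives at $0$ are therefore equal, which gives
\[
\sum_b\bigl(m(s_{a|x})-m'(s_{a|x})\bigr)_b\ln\frac{q_b}{q'_b}=0 .
\]
The coefficients have sum zero and $q'$ is arbitrary, so they all vanish. This proves the claim.

We have found measurements $(P_{b|y})$ in $\cM$ with $p(a,b|x,y)=\Phi(s_{a|x})(P_{b|y})$. The rest is the standard steering argument. Let $(\pi,\xi)$ be the GNS representation of $\Phi(s)$. Since $0\le\Phi(s_{a|x})\le\Phi(s)$, there are unique positive operators $A_{a|x}$ in the commutant of $\pi(\cM)$ with
\[
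\Phi(s_{a|x})(z)=\langle\xi,A_{a|x}\pi(z)\xi\rangle .
\]
Uniqueness gives $\sum_aA_{a|x}=1$. With $B_{b|y}=\pi(P_{b|y})$ this is a quantum model of $p$.

\end{document}
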